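\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\T}{{\mathsf T}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\drow}{\stackrel{d}{\longrightarrow}}
\newcommand{\prow}{\stackrel{p}{\longrightarrow}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\large\bf A simple proof of double robustness and efficiency for an empirical likelihood estimator with missing data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} Liu, Yuan, Li \& Liu (2016) introduced an empirical likelihood estimator for possibly overidentified estimating equations with data missing at random. They showed that it is asymptotically normal if either of two working models is correct, optimal within a class of estimating equations if the propensity model is correct, and semiparametrically efficient if both models are correct. We give a simpler proof of these results with no additional assumptions. The limit law follows from an exact elimination of the nuisance parameters in the sample equations. The efficiency statements follow from the product rule, applied to one factorization of the estimating function through Tan's enlarged propensity score. No formula for the inverse of a partitioned matrix is needed.

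\vskip0.2cm
\noindent{\bf Keywords:} Double robustness; Empirical likelihood; Estimating equations; Missing at random; Propensity score

\section{Introduction}

Consider variables $z=(x^\T,y^\T)^\T$, of which $x$ is always recorded and $y$ is recorded only when an indicator $\delta$ equals one. The sample $t_1,\ldots,t_n$ consists of copies of $t=(z^\T,\delta)^\T$. The target $\beta^*\in\mathbb{R}^p$ satisfies $r\geq p$ estimating equations,
\begin{equation}\label{ee}
E\{s(z,\beta^*)\}=0,
\end{equation}
and $y$ is missing at random (MAR):
\begin{equation}\label{mar}
P(\delta=1|z)=\omega(x).
\end{equation}
Weighting the complete cases by an estimate of $1/\omega(x)$ goes back to Horvitz \& Thompson (1952). Robins, Rotnitzky \& Zhao (1994) added a term built from a regression model for $E\{s(z,\beta)|x\}$. The resulting estimator is doubly robust: it is consistent as soon as one of the two models is correct. The efficiency bound for (\ref{ee})--(\ref{mar}) is given by Chen, Hong \& Tarozzi (2008).

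Several methods limit the loss of efficiency caused by a wrong regression model. Robins, Rotnitzky \& Zhao (1995) and Tan (2006, 2007) regressed the weighted estimating function on the augmentation term and the score of the propensity model. Tan (2006, 2010) also fitted a linearly enlarged propensity model by maximum likelihood. Enlarged propensity models are used as well by Rotnitzky et al.\ (2012) and Shu \& Tan (2018). Qin, Zhang \& Leung (2009) combined the available equations by empirical likelihood (EL), and Prokhorov \& Schmidt (2009) studied such combinations by the generalized method of moments.

Liu, Yuan, Li \& Liu (2016) proposed an efficient and doubly robust (EDR) EL estimator for general $r\geq p$. Their Theorem 3.1 gives its limit law, and their Theorems 3.2 and 3.3 identify the covariance matrix when the propensity model, or both models, are correct. Theirs is the only proof of these theorems that we know. It works out the inverses of four partitioned matrices: the Jacobian of the full system, the Jacobian of the nuisance equations, and the covariance matrix of the EL constraints under two different partitions. A fifth inversion gives optimality within a class.

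In this paper, two short arguments replace those calculations. First, we eliminate the nuisance parameters from the sample equations exactly, before passing to the limit. We then need neither a joint asymptotic expansion nor a rate for the nuisance estimators. Second, we write the estimating function, less any linear combination of the Lagrange multiplier equations, as $s+(\delta-\kappa)b$, where $\kappa$ is an enlarged propensity and $b$ does not involve $\delta$. When the propensity model is correct, the product rule then shows that the nuisance adjustment is a least-squares projection. This gives all the efficiency statements.

The enlarged propensity and the projection interpretation come from the works cited above. The elimination is a finite-sample use of the orthogonalization of Neyman (1959), and Lemma \ref{deriv} is a form of the generalized information equality (Pierce, 1982; Newey \& McFadden, 1994). As in Liu et al.\ (2016), consistency comes from the standard uniform convergence argument. Our contribution is the shorter route to their theorems.

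Section 2 sets up the estimating functions and derives the factorization. Section 3 defines the estimator and states the three theorems. Section 4 treats optimality within a class, and Section 5 concludes. The regularity conditions and the proofs are in the Appendix.

\section{Estimating equations and an enlarged propensity}

Take a working model $\pi(x,\gamma)\in(0,1)$ for $\omega(x)$, with $\gamma\in\mathbb{R}^q$, and a working density $f(y|x,\alpha)$, each differentiable in its parameter. The regression model is $u(x,\beta,\alpha)=\int s(z,\beta)f(y|x,\alpha)dy$. We usually omit arguments, and we write $e^{\otimes2}=ee^\T$. The scores of the two models are
\[
U_1=\frac{\delta-\pi}{\pi(1-\pi)}\frac{\partial\pi}{\partial\gamma},\qquad
U_2=\delta\,\frac{\partial\log f}{\partial\alpha},
\]
and the weighted and augmented estimating functions are
\[
\varphi_1=\frac{\delta s}{\pi},\qquad \varphi_2=u+\frac{\delta(s-u)}{\pi}.
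\]
Given any further known vector $a(x,\beta,\alpha)$, put
\[
\xi=(u^\T,a^\T)^\T,\qquad h=\frac{\delta-\pi}{\pi}\,\xi,\qquad g=(h^\T,U_1^\T)^\T\in\mathbb{R}^k .
\]
With the $r\times k$ matrix $J=(I_r,0)$, we have $\varphi_2=\varphi_1-Jg$.

The EL weights that make $g$ average to zero are $n^{-1}(1+\lambda^\T g)^{-1}$, where $\lambda$ is a Lagrange multiplier. The estimating functions of Liu et al.\ (2016) for $\lambda$ and $\beta$ are
\begin{equation}\label{phi3}
U_3=\frac{g}{1+\lambda^\T g},\qquad
\varphi_3=\frac{\varphi_1+u\,g^\T\lambda}{1+\lambda^\T g}.
\end{equation}
At $\lambda=0$ they reduce to $g$ and $\varphi_1$. Let $\gamma^*$, $\alpha^*$ and $\lambda^*$ be the points at which
\begin{equation}\label{crit}
E\{\delta\log\pi+(1-\delta)\log(1-\pi)\},\quad E(\delta\log f),\quad
E\log\{1+\lambda^\T g(t,\beta^*,\gamma^*,\alpha^*)\}
\end{equation}
attain their respective finite maxima. Collect the nuisance parameters in $\theta=(\gamma^\T,\alpha^\T,\lambda^\T)^\T$ and their estimating functions in $U=(U_1^\T,U_2^\T,U_3^\T)^\T$. Write $\vartheta=(\beta^\T,\theta^\T)^\T$, and define $\vartheta^*$ accordingly.

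Following Tan (2006, 2010), we absorb the EL weights into the propensity. Define
\[
v=\left((1-\pi)\xi^\T,\ \frac{\partial\pi}{\partial\gamma^\T}\right)^\T,\qquad \kappa=\pi+\lambda^\T v,
\]
which depend on the data only through $x$. Then
\begin{equation}\label{gv}
g=\frac{\delta-\pi}{\pi(1-\pi)}\,v,\qquad
1+\lambda^\T g=\begin{cases}\kappa/\pi,&\delta=1,\\ (1-\kappa)/(1-\pi),&\delta=0.\end{cases}
\end{equation}
Since $\varphi_3-u=(\varphi_1-u)/(1+\lambda^\T g)$ and $\varphi_1-u=\delta(s-u)/\pi+Jg$, we obtain
\begin{equation}\label{aipw}
\varphi_3-JU_3=u+\frac{\delta(s-u)}{\kappa},
\end{equation}
where the last term is zero when $\delta=0$. The right side is $\varphi_2$ with $\kappa$ in place of $\pi$. (A sample-average version of (\ref{aipw}), written with the EL weights, appears in Liu et al., 2016.) Wherever $0<\kappa<1$, (\ref{gv}) also gives $U_3=(\delta-\kappa)v/\{\kappa(1-\kappa)\}$. There, for every $r\times k$ matrix $B$,
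\begin{equation}\label{factor}
\varphi_3-BU_3=s+(\delta-\kappa)\,b,\qquad b=\frac{s-u}{\kappa}+\frac{(J-B)v}{\kappa(1-\kappa)}.
\end{equation}
We shall use only that $b$ is differentiable in $\vartheta$ and does not involve $\delta$.

\section{Large-sample properties of the EDR estimator}

As functions of $\vartheta$, define $C_1=E(\partial\varphi_3/\partial\theta^\T)$, $C_2=E(\partial U/\partial\theta^\T)$ and
\begin{gather*}
V_{31}=E\{(\varphi_3-C_1C_2^{-1}U)^{\otimes2}\},\qquad
V_{32}=E\left(\frac{\partial\varphi_3}{\partial\beta^\T}\right)-C_1C_2^{-1}E\left(\frac{\partial U}{\partial\beta^\T}\right),\\
V_3=V_{32}^\T V_{31}^{-1}.
\end{gather*}
Let $\Pn$ denote the sample average. A hat on one of these matrices means that every $E$ in its definition is replaced by $\Pn$. The EDR estimator is the first block of a solution $\hat\vartheta=(\hat\beta_{EDR}^\T,\hat\theta^\T)^\T$ of
\begin{equation}\label{edr}
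\hat V_3(\vartheta)\,\Pn\varphi_3(\vartheta)=0,\qquad \Pn U(\vartheta)=0.
\end{equation}
As in Liu et al.\ (2016), $\hat\vartheta$ is taken to be a measurable solution in the parameter space $\Psi$. It suffices that it solve (\ref{edr}) with probability tending to one. The next three theorems are theirs, and we keep their numbering. The regularity conditions of the Appendix are assumed in every theorem.

\begin{theorem}\label{main}
If $\pi(x,\gamma^*)=\omega(x)$ or $u(x,\beta,\alpha^*)=E\{s(z,\beta)|x\}$, then
\[
n^{1/2}(\hat\beta_{EDR}-\beta^*)\drow N(0,\Sigma_{EDR}),\qquad
\Sigma_{EDR}=\{V_{32}^\T(\vartheta^*)V_{31}^{-1}(\vartheta^*)V_{32}(\vartheta^*)\}^{-1}.
\]
\end{theorem}

A correct propensity model makes this matrix explicit, whatever the regression model. With all functions evaluated at $\vartheta^*$, put
\begin{gather*}
F_\beta=E(\partial\varphi_1/\partial\beta^\T),\qquad F_\gamma=E(\partial\varphi_1/\partial\gamma^\T),\qquad H_\gamma=E(\partial h/\partial\gamma^\T),\\
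F_g=E(\varphi_1g^\T),\qquad F_h=E(\varphi_1h^\T),\\
S_{\varphi_1}=E(\varphi_1^{\otimes2}),\qquad S_g=E(g^{\otimes2}),\qquad S_h=E(h^{\otimes2}),\qquad S_B=E(U_1^{\otimes2}).
\end{gather*}

\begin{theorem}\label{prop}
If $\pi(x,\gamma^*)=\omega(x)$, then $\Sigma_{EDR}=\Sigma_1:=(F_\beta^\T\Omega^{-1}F_\beta)^{-1}$, where
\begin{align*}
\Omega&=E\{(\varphi_1-F_gS_g^{-1}g)^{\otimes2}\}\\
&=S_{\varphi_1}-F_gS_g^{-1}F_g^\T\\
&=S_{\varphi_1}-F_\gamma S_B^{-1}F_\gamma^\T-R\,(S_h-H_\gamma S_B^{-1}H_\gamma^\T)^{-1}R^\T
\end{align*}
and $R=F_h-F_\gamma S_B^{-1}H_\gamma^\T$.
\end{theorem}

\begin{theorem}\label{both}
If $\pi(x,\gamma^*)=\omega(x)$ and $u(x,\beta,\alpha^*)=E\{s(z,\beta)|x\}$, then
\[
\Sigma_{EDR}=\Sigma_0:=\left(F_\beta^\T\left[E\{\pi^{-1}(s-u)^{\otimes2}\}+E(u^{\otimes2})\right]^{-1}F_\beta\right)^{-1}.
\]
\end{theorem}

The matrix $\Sigma_0$ is the semiparametric efficiency bound of Chen, Hong \& Tarozzi (2008).

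\begin{remark}
The proof of Theorem \ref{main} also shows that $(\hat V_{32}^\T\hat V_{31}^{-1}\hat V_{32})^{-1}$, evaluated at $\hat\vartheta$, is consistent for $\Sigma_{EDR}$. If $r=p$, the same proof applies with $\hat V_3=V_3=I_p$ in (\ref{edr}) and in condition C5. It then gives the covariance matrix $V_{32}^{-1}V_{31}(V_{32}^{-1})^\T$, which is again $\Sigma_{EDR}$.
\end{remark}

\section{Optimality of $\Sigma_1$ when $\pi(x,\gamma^*)=\omega(x)$}

Let $\psi=(\varphi_1^\T,g^\T)^\T$, and evaluate $\Gamma=E\{\partial\psi/\partial(\beta^\T,\gamma^\T)\}$ and $S_\psi=E(\psi^{\otimes2})$ at $\vartheta^*$. Consider estimating $(\beta,\gamma)$ from $p+q$ linear combinations $W\psi$, with $W\Gamma$ nonsingular. The sandwich covariance matrix of these equations is $NS_\psi N^\T$, where $N=(W\Gamma)^{-1}W$. No choice of $W$ improves on the EDR estimator.

\begin{theorem}\label{opt}
If $\pi(x,\gamma^*)=\omega(x)$, then for every such $W$, in the nonnegative-definite order,
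\[
NS_\psi N^\T\ \geq\ (\Gamma^\T S_\psi^{-1}\Gamma)^{-1}=\begin{pmatrix}\Sigma_1&0\\0&S_B^{-1}\end{pmatrix}.
\]
\end{theorem}

Liu et al.\ (2016, Section 4) reach this comparison through a second estimator, which maximizes the profile EL of $(\beta,\gamma)$, and the limit theory of Qin \& Lawless (1994). The comparison does not require that estimator, and we do not study it.

\section{Conclusion}

The EDR equations are augmented weighting equations with an enlarged propensity $\kappa$. Double robustness is read off from (\ref{aipw}). Efficiency follows from (\ref{factor}), because at $\lambda=0$ every first-order change in $\kappa$ is a linear combination of the components of $v$.

We have kept the smoothness conditions of Liu et al.\ (2016), and with them one limitation. When $\lambda^*=0$, conditions C2 and C4 require $U_3$ to be finite for all small $\lambda$, which forces $g(t,\beta^*,\gamma^*,\alpha^*)$ to be essentially bounded. Unbounded constraints would need a separate argument.

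\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Put $m=(\varphi_3^\T,U^\T)^\T$, and let a dot denote $\partial/\partial\vartheta^\T$. Functions shown without an argument are evaluated at $\vartheta^*$, except in statements about all of $\Psi$.

\medskip\noindent{\bf Regularity Conditions}

\noindent C1: The observations $t_i$ are independent copies of $t$.

\noindent C2: The parameter space $\Psi$ is compact and contains $\vartheta^*$ in its interior.

\noindent C4: Almost surely, $m$ is continuously differentiable on $\Psi$. Both $E\sup_\Psi\|m\|^2$ and $E\sup_\Psi\|\dot m\|$ are finite. The matrices $C_2$ and $V_{31}$ are nonsingular throughout $\Psi$.

\noindent C5: The function $\eta=((V_3E\varphi_3)^\T,(EU)^\T)^\T$ has no zero in $\Psi\setminus\{\vartheta^*\}$.

\noindent C6: The matrix $V_{32}^\T V_{31}^{-1}V_{32}$ is nonsingular at $\vartheta^*$.

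\medskip
The labels are those of Liu et al.\ (2016). Their C3, a uniform lower bound on $\omega\pi$, and the other half of their C6, nonsingularity of the full Jacobian, are not used.

Besides the central limit theorem, we use the uniform law of large numbers (Newey \& McFadden, 1994, Lemma 2.4). It states that, under C1 and with $\Psi$ compact, if $w(t,\cdot)$ is almost surely continuous and $E\sup_\Psi\|w\|<\infty$, then $Ew$ is continuous and $\sup_\Psi\|\Pn w-Ew\|\prow0$.

\begin{lemma}\label{center}
Under the hypothesis of Theorem \ref{main}, $Em=0$. If $\pi=\omega$, then moreover $\lambda^*=0$ and $S_g$ is nonsingular.
\end{lemma}

\pf{Lemma \ref{center}} The equations $EU=0$ are the first-order conditions for (\ref{crit}), since C2 and C4 permit differentiation under the expectation.

If the regression model is correct, then $E(s-u|x,\delta)=0$ by MAR, and (\ref{aipw}) gives
\begin{equation}\label{cond}
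E(\varphi_3-JU_3|x,\delta)=u.
\end{equation}
Hence $E\varphi_3=Eu=Es=0$.

If $\pi=\omega$, then $E(g|x)=0$. By Jensen's inequality given $x$, the last criterion in (\ref{crit}) is at most zero, with equality exactly when $\lambda^\T g=0$ almost surely. Thus $\lambda^{*\T}g=0$, so that $S_g\lambda^*=0$ and the $\lambda$-columns of $C_2$ are $(0,0,-S_g)^\T$. These columns are linearly independent by C4, so $S_g$ is nonsingular and $\lambda^*=0$. Hence $E\varphi_3=E\varphi_1=Es=0$. \done

\pf{Theorem \ref{main}} On $\Psi$, the matrix $\hat V_3$ is obtained from $\Pn\dot m$ and $\Pn m^{\otimes2}$ by sums, products and two inversions. By the uniform law and C4, the two matrices being inverted converge uniformly to continuous nonsingular limits on a compact set. Hence $\hat V_3$ and the left sides of (\ref{edr}) converge uniformly in probability to the continuous functions $V_3$ and $\eta$. In particular $\eta(\hat\vartheta)\prow0$. By C5 and compactness, $\|\eta\|$ is bounded away from zero outside any neighbourhood of $\vartheta^*$, so $\hat\vartheta\prow\vartheta^*$.

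The following identities hold with probability tending to one. Integrating along the segment from $\vartheta^*$ to $\hat\vartheta$,
\begin{equation}\label{secant}
\Pn m(\hat\vartheta)=\Pn m(\vartheta^*)+M_n(\hat\vartheta-\vartheta^*),\qquad
M_n=\int_0^1\Pn\dot m\{\vartheta^*+\tau(\hat\vartheta-\vartheta^*)\}\,d\tau .
\end{equation}
The uniform law and consistency give $M_n\prow E\dot m$. Let $C_{1n}$ and $C_{2n}$ be the blocks of $M_n$ that converge to $C_1$ and $C_2$, and put $L_n=(I_r,\,-C_{1n}C_{2n}^{-1})$. This matrix annihilates the $\theta$-columns of $M_n$ exactly:
\[
L_nM_n=(G_n,\,0),\qquad G_n\prow V_{32}.
\]
Also $L_n\Pn m(\hat\vartheta)=\Pn\varphi_3(\hat\vartheta)$, because $\Pn U(\hat\vartheta)=0$. Multiplying (\ref{secant}) by $\hat V_3(\hat\vartheta)L_n$ and using (\ref{edr}) therefore leaves
\[
\hat V_3(\hat\vartheta)G_n\;n^{1/2}(\hat\beta_{EDR}-\beta^*)=-\hat V_3(\hat\vartheta)L_n\;n^{1/2}\Pn m(\vartheta^*).
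\]
The matrix on the left converges in probability to $V_3V_{32}=\Sigma_{EDR}^{-1}$. By Lemma \ref{center} and the central limit theorem, the right side converges in law to a centred normal vector with covariance matrix $V_3V_{31}V_3^\T=\Sigma_{EDR}^{-1}$. Slutsky's lemma and C6 finish the proof. \done

\begin{lemma}\label{deriv}
Suppose $\pi=\omega$. For every constant $r\times k$ matrix $B$, with $\rho=\varphi_1-Bg$,
\begin{equation}\label{jac}
E(\dot\varphi_3-B\dot U_3)=\big(F_\beta,\ -E(\rho U_1^\T),\ 0,\ -E(\rho g^\T)\big),
\end{equation}
where the four blocks correspond to $\beta$, $\gamma$, $\alpha$ and $\lambda$.
\end{lemma}

\pf{Lemma \ref{deriv}} Condition C4, at $\lambda=0$ and $\delta=1$, makes $s/\pi$ and $v/\pi$ differentiable for almost every $z$. The same then holds for $s$, $v$ and $u=Jv/(1-\pi)$. Fix such a $z$. Since $\lambda^*=0$, we have $\kappa=\pi\in(0,1)$ at $\vartheta^*$, so (\ref{factor}) holds near $\vartheta^*$. The product rule gives
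\[
\dot\varphi_3-B\dot U_3=\dot s+(\delta-\pi)\dot b-b\dot\kappa,\qquad
\dot\kappa=(0,\ \partial\pi/\partial\gamma^\T,\ 0,\ v^\T).
\]
The term $(\delta-\pi)\dot b$ has mean zero given $z$. The only nonzero block of $\dot s$ is $\partial s/\partial\beta^\T=E(\partial\varphi_1/\partial\beta^\T|z)$. Finally, $\rho=s+(\delta-\pi)b$ by (\ref{factor}), so (\ref{gv}) yields $E(\rho g^\T|z)=bv^\T$. The last $q$ columns of this identity read $E(\rho U_1^\T|z)=b\,\partial\pi/\partial\gamma^\T$. Taking expectations given $z$ and then over $z$, as C4 allows, proves (\ref{jac}). \done

\pf{Theorem \ref{prop}} Choose $B=F_gS_g^{-1}$, so that $\rho$ is the least-squares residual of $\varphi_1$ on $g$. It is orthogonal to $g$ and hence to the subvector $U_1$, so the last three blocks of (\ref{jac}) vanish. Write $BU_3=AU$ with $A=(0,0,B)$. The $\theta$-columns of (\ref{jac}) say that $C_1-AC_2=0$, that is, $C_1C_2^{-1}=A$. The definition of $V_{31}$ and the $\beta$-columns now give
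\[
V_{31}=E(\rho^{\otimes2})=S_{\varphi_1}-F_gS_g^{-1}F_g^\T,\qquad V_{32}=F_\beta .
\]

It remains to check the third form of $\Omega$. Both sides of (\ref{jac}) are affine in the arbitrary matrix $B$, and comparing coefficients gives
\begin{equation}\label{info}
F_\gamma=-E(\varphi_1U_1^\T),\qquad E(\partial g/\partial\gamma^\T)=-E(gU_1^\T),\qquad E(\partial g/\partial\beta^\T)=0.
\end{equation}
In particular $H_\gamma=-E(hU_1^\T)$. Thus $\tilde h=h+H_\gamma S_B^{-1}U_1$ is orthogonal to $U_1$, with $E(\tilde h^{\otimes2})=S_h-H_\gamma S_B^{-1}H_\gamma^\T$ and $E(\varphi_1\tilde h^\T)=R$. The pair $(\tilde h,U_1)$ is a nonsingular linear transform of $g$. The projection of $\varphi_1$ on $g$ is therefore the sum of its projections on $U_1$ and on $\tilde h$, and the third form is Pythagoras' theorem. \done

\pf{Theorem \ref{both}} Since $\lambda^*=0$, (\ref{cond}) reads $E(\varphi_2|x,\delta)=u$. Hence $E(\varphi_2g^\T)=E(ug^\T)=0$, because $E(g|x)=0$. So $\varphi_2=\varphi_1-Jg$ is the least-squares residual of $\varphi_1$ on $g$, and
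\[
\Omega=E(\varphi_2^{\otimes2})=E\{(\varphi_2-u)^{\otimes2}\}+E(u^{\otimes2})=E\{\pi^{-1}(s-u)^{\otimes2}\}+E(u^{\otimes2}).
\]
Now apply Theorem \ref{prop}. \done

\pf{Theorem \ref{opt}} A constant nonsingular linear transformation of $\psi$ leaves $\Gamma^\T S_\psi^{-1}\Gamma$ unchanged, so replace $\varphi_1$ by $\varphi_1-F_gS_g^{-1}g$. The second moment matrix becomes $\mathrm{diag}(\Omega,S_g)$, which is nonsingular. Write $U_1=Q^\T g$ with $Q=(0,I_q)^\T$. By (\ref{jac}) and (\ref{info}), the Jacobian becomes $\mathrm{diag}(F_\beta,-S_gQ)$. Hence
\[
\Gamma^\T S_\psi^{-1}\Gamma=\mathrm{diag}(F_\beta^\T\Omega^{-1}F_\beta,\ Q^\T S_gQ)=\mathrm{diag}(\Sigma_1^{-1},S_B).
\]
The inequality is that of Gauss and Markov. With $N_0=(\Gamma^\T S_\psi^{-1}\Gamma)^{-1}\Gamma^\T S_\psi^{-1}$, the relation $N\Gamma=I$ gives $NS_\psi N^\T-(\Gamma^\T S_\psi^{-1}\Gamma)^{-1}=(N-N_0)S_\psi(N-N_0)^\T\geq0$. \done

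\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Chen, X., Hong, H. \& Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. \emph{Ann. Statist.} 36, 808--843.
\item Horvitz, D. G. \& Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.} 47, 663--685.
\item Liu, T., Yuan, X., Li, Z. \& Liu, A. (2016). An efficient and doubly robust empirical likelihood approach for estimating equations with missing data. arXiv:1612.00922.
\item Newey, W. K. \& McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, Vol.~4, 2111--2245. Elsevier.
\item Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In \emph{Probability and Statistics} (U. Grenander, ed.), 213--234. Wiley.
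\item Pierce, D. A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. \emph{Ann. Statist.} 10, 475--478.
\item Prokhorov, A. \& Schmidt, P. (2009). GMM redundancy results for general missing data problems. \emph{J. Econometrics} 151, 47--55.
\item Qin, J. \& Lawless, J. (1994). Empirical likelihood and general estimating equations. \emph{Ann. Statist.} 22, 300--325.
\item Qin, J., Zhang, B. \& Leung, D. H. Y. (2009). Empirical likelihood in missing data problems. \emph{J. Amer. Statist. Assoc.} 104, 1492--1503.
\item Robins, J. M., Rotnitzky, A. \& Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.
\item Robins, J. M., Rotnitzky, A. \& Zhao, L. P. (1995). Analysis of semiparametric regression models for repeated outcomes in the presence of missing data. \emph{J. Amer. Statist. Assoc.} 90, 106--121.
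\item Rotnitzky, A., Lei, Q., Sued, M. \& Robins, J. M. (2012). Improved double-robust estimation in missing data and causal inference models. \emph{Biometrika} 99, 439--456.
\item Shu, H. \& Tan, Z. (2018). Improved methods for moment restriction models with marginally incompatible data combination and an application to two-sample instrumental variable estimation. arXiv:1808.03786.
\item Tan, Z. (2006). A distributional approach for causal inference using propensity scores. \emph{J. Amer. Statist. Assoc.} 101, 1619--1637.
\item Tan, Z. (2007). Comment: Understanding OR, PS and DR. \emph{Statist. Sci.} 22, 560--568.
\item Tan, Z. (2010). Bounded, efficient and doubly robust estimation with inverse weighting. \emph{Biometrika} 97, 661--682.
\end{list}
\endgroup

\end{document}
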